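\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\tcL}{\widetilde{\mathcal{L}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\mum}{\mu_{-}}
\newcommand{\mup}{\mu_{+}}
\newcommand{\btheta}{\overline{\theta}}
\newcommand{\thetas}{\theta^\ast}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\ttheta}{\widetilde{\theta}}

\begin{document}

\title{A Short Proof of the Error Bound for\\ Communication-Efficient Surrogate Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main error bound of Jordan, Lee and Yang for the Communication-efficient Surrogate Likelihood (CSL) estimator. The proof uses one deterministic inequality twice, together with Markov's inequality for scalar averages. It needs no convexity of the loss, no matrix concentration and no preliminary localization of the surrogate minimizer. The failure probability in the original statement turns out to be incorrect for some nonconvex losses that its hypotheses allow. We show that our proof yields the original statement in every model for which that statement is true, including every model with a convex loss. In all such models it improves the failure probability from $O(kn^{-8})$ to $O(n^{-8})$, where $k$ machines hold $n$ observations each.
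\end{abstract}

\section{Introduction}

Why should a single machine, after one exchange of gradients, be able to approximate an estimator computed from the data on all machines? \citet{JLY} answered this question with their CSL method, which adds a linear correction to a local empirical loss and minimizes the result. Their main theorem (Theorem~3.1 there\footnote{All references to \citet{JLY} are to the arXiv version.}) says that this step multiplies the distance to the global estimator by a small factor. Their risk bound, iterative algorithm and confidence regions for the surrogate minimizer all rest on it.

The original proof has three layers. First, it controls $k+1$ events, using vector and matrix moment bounds from \citet{Zhang13}. Second, it applies a localization lemma from the same paper, which converts a small gradient into a small distance to the minimizer. Third, it expands the gradient on each machine and recombines the expansions. The second layer is delicate. The borrowed lemma concerns convex losses, while the theorem does not assume convexity. Moreover, its small-gradient hypothesis is checked for the local loss, although the lemma is applied to the surrogate.

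The simplest later treatment that we know is the deterministic analysis of \citet{FGW}. It assumes convex losses, strong convexity on a ball around the global estimator, uniformly close Hessians on that ball, and a starting point inside the ball. To deduce the theorem from it, one must still locate the global estimator, verify these conditions with high probability, and deal with the remaining starting points. Nonconvex losses are not covered.

In this paper, we replace the localization arguments with one inequality that holds for linear perturbations of \emph{every} size. A first application locates the global estimator, and a second bounds the error of the surrogate minimizer. We never have to show that the correction is small, that the step is a contraction, or that the surrogate minimizer is a stationary point or lies near the truth. Only two empirical losses appear, and no result is imported beyond calculus and elementary probability. The last step, a mean value bound on a difference of gradients, is that of \citet{JLY}.

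The proof also shows that the statement needs a correction. Its identifiability assumption carries no rate, and we give an example in which the stated failure probability is false. We therefore prove the bound under the original assumptions with the probability of non-identification made explicit. A separate converse shows that nothing is lost: whenever the original statement is true, ours implies it.

Our inequality draws on familiar ideas from optimization. \citet{Shamir14} interpreted the gradient-corrected update through the Bregman divergence of the local loss. That quadratic growth makes minimizers stable under linear perturbations, or \emph{tilts}, is classical; see \citet{BS00} and \citet{DL13}, and see \citet[Theorem~1.1 and Remark~1.2]{DCL24} for arbitrary tilts on a bounded domain. What we add is the observation that the statistical assumptions directly supply this growth on the whole parameter space, around the global estimator.

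Section~\ref{sec:background} fixes notation and describes the idea. Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} concludes. The complete proof of the error bound consists of Appendix~\ref{app:main} and Appendix~\ref{app:aux}.

\section{Background and problem formulation}
\label{sec:background}

\subsection{Distributed data and the surrogate loss}

Each of $k$ machines holds $n$ observations, and the $N=nk$ observations are independent copies of a random element $Z$. The loss $\cL(\theta;z)$ is twice differentiable in $\theta\in\Theta\subset\R^d$, and $\thetas$ minimizes the population risk $\cL^\ast(\theta)=\Ee[\cL(\theta;Z)]$. We write $\cL_1$ for the average loss on the first machine, $\cL_N$ for the average over all the data, and $F_m$ for the average over a generic sample of size $m$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $U(t)$ is the closed ball of radius $t$ around $\thetas$.

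Put $D=\cL_1-\cL_N$. Given an initial estimator $\btheta$, the surrogate loss is
\[
\tcL(\theta)=\cL_1(\theta)-\langle \nabla D(\btheta),\theta\rangle .
\]
Throughout, $\htheta$ is any minimizer of $\cL_N$ over $\Theta$, and $\ttheta$ is any minimizer of $\tcL$ over $\Theta$.

\subsection{The surrogate as a tilt}

The height of a function above its tangent plane at a point, its Bregman divergence, is unchanged when a linear function is added. Thus $\tcL$ and $\cL_1$ have the same divergence, whatever $\btheta$ may be, and it suffices to study $\cL_1$. Near $\thetas$, curvature bounds the divergence below by a quadratic. Far from $\thetas$, identifiability bounds it below by a positive constant, and on a bounded set a constant also dominates a quadratic. Lemma~\ref{lem:tilt} makes this precise.

\section{Main results and their consequences}
\label{sec:main}

\subsection{The error bound}

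We use the assumptions of \citet{JLY}, under their original names.

\paragraph{Assumption PA (Parameter space):}
The set $\Theta$ is compact and convex, with $\thetas$ in its interior. We put $R=\sup_{\theta\in\Theta}\|\theta-\thetas\|$.

\paragraph{Assumption PB (Local convexity):}
With $I(\theta)=\nabla^2\cL^\ast(\theta)$, we have $\mum I_d\preceq I(\thetas)\preceq\mup I_d$ for some $\mum,\mup>0$.

\paragraph{Assumption PC (Identifiability):}
To each $\delta>0$ there corresponds an $\epsilon>0$ with\footnote{The original display has no subscript on the loss. We take it to be the empirical loss, as in the appendix of that paper.}
\[
\lim_{m\to\infty}\Pp\Big\{\inf_{\theta\in\Theta:\,\|\theta-\thetas\|\ge\delta}\big(F_m(\theta)-F_m(\thetas)\big)\ge\epsilon\Big\}=1 .
\]

\paragraph{Assumption PD (Smoothness):}
On a ball $U(\rho)\subset\Theta$ with $\rho>0$, the moments $\Ee\|\nabla\cL(\theta;Z)\|^{16}$ and $\Ee\|\nabla^2\cL(\theta;Z)-I(\theta)\|^{16}$ are bounded, and $\nabla^2\cL(\cdot\,;z)$ is $M(z)$-Lipschitz. Here $\Ee[M(Z)^{16}]\le M^{16}$ for a constant $M>0$.

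\medskip
Identifiability is needed at only one radius, $r=\min\{\rho,\ \mum/(8M)\}$. Define the \emph{margin} of a function $F$, and the probability that an empirical margin falls below $t$, by
\[
W(F)=\inf_{\theta\in\Theta:\,\|\theta-\thetas\|\ge r}\big(F(\theta)-F(\thetas)\big),
\qquad
\eta_m(t)=\Pp\{W(F_m)<t\}.
\]
Assumption PC provides an $\epsilon>0$ for which $\eta_m(\epsilon)\to0$.

\begin{theorem}
\label{thm:main}
Let Assumptions PA, PB and PD hold, and fix $\epsilon>0$. There are constants $C_1,C_2$, not depending on $(k,n,N)$, such that with probability at least $1-C_1n^{-8}-\eta_n(\epsilon)-\eta_N(\epsilon)$,
\begin{equation}
\label{eq:bound}
\|\ttheta-\htheta\|\le C_2\Big(\|\btheta-\htheta\|+\|\htheta-\thetas\|+\|\nabla^2\cL_1(\thetas)-\nabla^2\cL_N(\thetas)\|\Big)\,\|\btheta-\htheta\|
\end{equation}
simultaneously for all $\btheta\in U(\rho)$ and all choices of the minimizers $\htheta$ and $\ttheta$.
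\end{theorem}

The event does not depend on $\btheta$. The initial estimator may therefore depend on the data in any way, and the same event covers every round of an iterated procedure whose iterates lie in $U(\rho)$.

By the \emph{original statement} we mean the assertion of \citet{JLY} that, for an initial estimator in $U(\rho)$, inequality~\eqref{eq:bound} holds with probability at least $1-C_1kn^{-8}$. We recover it, without the factor $k$, under the condition
\begin{equation}
\label{eq:rate}
\eta_m(\epsilon)=O(m^{-8})\quad\text{for some }\epsilon>0 .
\end{equation}

\begin{corollary}
\label{cor:convex}
Let Assumptions PA, PB and PD hold. Under~\eqref{eq:rate}, the conclusion of Theorem~\ref{thm:main} holds with probability at least $1-Cn^{-8}$, where $C$ does not depend on $(k,n,N)$. Condition~\eqref{eq:rate} is automatic when the loss is convex in $\theta$.
\end{corollary}

\subsection{The range of validity of the original statement}

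Condition~\eqref{eq:rate} might look like an extra hypothesis, but it is implied by the statement that we are trying to prove.

\begin{theorem}
\label{thm:converse}
For a model satisfying Assumptions PA--PD, the original statement holds if and only if condition~\eqref{eq:rate} holds.
\end{theorem}

Thus Corollary~\ref{cor:convex} proves the original statement in every such model in which it is true. The following example shows that it is not true in all of them.

\paragraph{Example (A heavy tail away from the truth):}
Let $\Theta=[-1,2]$, $\thetas=0$ and $\rho=1/2$. Let $Z$ have Student's $t$ distribution with three degrees of freedom, and put
\[
\cL(\theta;z)=\theta^2-z\,h(\theta),\qquad h(\theta)=4\max\{\theta-1,0\}^3 .
\]
The population risk is $\theta^2$, and so is the loss on $U(\rho)$. Hence PA, PB and PD hold. We have $0\le h(\theta)\le\theta^2$ on $\Theta$, so PC follows from the law of large numbers. Since also $h(2)=4$, the point $0$ is the unique minimizer of an empirical loss when the sample mean is below $1$, and is not a minimizer when the sample mean exceeds $1$.

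Take $k=2$ and $\btheta=0$, so that $\tcL=\cL_1$, and let the first machine hold $Z_1,\dots,Z_n$. Consider the event
\[
1.4n\le Z_1\le1.6n,\qquad |Z_2+\dots+Z_n|\le0.2n,\qquad |Z_2+\dots+Z_{2n}|\le0.2n .
\]
The first condition has probability of order $n^{-3}$. The other two are independent of it and have probability tending to one. On this event the local mean is at least $1.2$ and the global mean is at most $0.9$. Hence $\htheta=\btheta=0$ but $\ttheta\ne0$, and \eqref{eq:bound} fails for every $C_2$. The failure probability is therefore not $O(n^{-8})$.

\section{Discussion}
\label{sec:discussion}

The CSL error bound follows from the stability of minimizers under tilts, applied once to $\cL_N$ and once to $\cL_1$. Independence between machines is used in Theorem~\ref{thm:main} only to avoid a union bound. The properties required of $\cL_N$ in the proof are preserved by averaging, so with independence only within each machine the failure probability is at most $k\,(C_1n^{-8}+\eta_n(\epsilon))$.

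Like the original statement, ours allows the constants to depend on the model, and we have not optimized them. Our $C_2$ involves $R^2/\epsilon$. Our $C_1$ is polynomial in $d$ because we argue coordinate by coordinate, whereas the matrix inequality used in the original proof has logarithmic dependence on $d$. That inequality remains the better tool when the dimension grows with the sample size.

\appendix

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Call a function $F$ \emph{$\tau$-regular} if
\[
\|\nabla F(\thetas)\|\le\tau,\qquad
\nabla^2F\text{ is $2M$-Lipschitz on }U(\rho),\qquad
\tfrac12\mum I_d\preceq\nabla^2F\preceq2\mup I_d\text{ on }U(r).
\]
We use two lemmas, both proved in Appendix~\ref{app:aux}.

\begin{lemma}
\label{lem:regular}
For each fixed $\tau>0$, the empirical loss $F_m$ is $\tau$-regular with probability $1-O(m^{-8})$.
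\end{lemma}

\begin{lemma}
\label{lem:tilt}
Suppose that $\nabla^2F\succeq\frac12\mum I_d$ on $U(r)$ and $W(F)\ge\epsilon>0$. Let $x\in U(r)$ satisfy $\|\nabla F(x)\|\le\epsilon/(2R)$. Then for every $v\in\R^d$, every minimizer $y$ of $F-\langle v,\cdot\rangle$ over $\Theta$ satisfies
\[
\|y-x\|\le K\,\|\nabla F(x)-v\|,\qquad\text{where }K=\max\{4/\mum,\ 8R^2/\epsilon\}.
\]
\end{lemma}

Fix $\tau>0$ so small that $K\tau<r$ and $(1+2\mup K)\tau\le\epsilon/(2R)$. By Lemma~\ref{lem:regular}, with the probability stated in the theorem, both $\cL_1$ and $\cL_N$ are $\tau$-regular and have margin at least $\epsilon$. We work on this event.

Lemma~\ref{lem:tilt} with $(F,x,v)=(\cL_N,\thetas,0)$ gives $\|\htheta-\thetas\|\le K\tau<r$. Hence $\htheta$ is an interior minimizer, so $\nabla\cL_N(\htheta)=0$ and $\nabla\cL_1(\htheta)=\nabla D(\htheta)$. Also, by regularity,
\[
\|\nabla\cL_1(\htheta)\|\le\tau+2\mup K\tau\le\epsilon/(2R).
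\]
Lemma~\ref{lem:tilt} with $(F,x,v)=(\cL_1,\htheta,\nabla D(\btheta))$ now gives
\[
\|\ttheta-\htheta\|\le K\,\|\nabla D(\htheta)-\nabla D(\btheta)\| .
\]
The segment from $\htheta$ to $\btheta$ lies in $U(\rho)$, where $\nabla^2D$ is $4M$-Lipschitz. At each point $\theta$ of this segment,
\[
\|\nabla^2D(\theta)\|\le\|\nabla^2D(\thetas)\|+4M\big(\|\btheta-\htheta\|+\|\htheta-\thetas\|\big).
\]
The mean value inequality yields~\eqref{eq:bound} with $C_2=K\max\{1,4M\}$. \qed

\subsection{Proof of Corollary~\ref{cor:convex}}

The first claim follows from Theorem~\ref{thm:main}, since $N\ge n$. For the second we use the standard argument along rays \citep[see, e.g.,][]{HP93}. Let $F$ be convex and $\tau$-regular with $\tau=\mum r/8$. For $\|\theta-\thetas\|=r$, Taylor's theorem gives
\[
F(\theta)-F(\thetas)\ge\mum r^2/4-\tau r=\mum r^2/8 .
\]
By convexity this bound persists farther out along each ray from $\thetas$, so $W(F)\ge\mum r^2/8$. Lemma~\ref{lem:regular} then gives~\eqref{eq:rate} with $\epsilon=\mum r^2/8$. \qed

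\subsection{Proof of Theorem~\ref{thm:converse}}

Sufficiency is Corollary~\ref{cor:convex}. Necessity, which plays no part in the proof of the error bound, uses the original statement only for $k=4$ and $\btheta=\thetas$. Let $C_2$ be its constant.

By PC, choose $a>0$ with $\eta_m(3a)\to0$. Compute $F_m$ from the first $m$ terms of a single i.i.d.\ sequence, so that $\cL_1=F_n$ and $\cL_N=F_{4n}$, and put $W_m=W(F_m)$. Since $W$ is an infimum of linear functionals, the margin of a pooled sample is at least the weighted average of the margins of its parts.

\paragraph{Step 1: Comparing local and global margins.}
Let $K$ be the constant of Lemma~\ref{lem:tilt} for $\epsilon=a$. Fix $\tau>0$ with
\[
5R\tau\le a,\qquad K\tau+C_2(2K\tau+2\mup)K\tau\le r .
\]
Suppose that $\cL_1$ and $\cL_N$ are $\tau$-regular and that \eqref{eq:bound} holds; this has probability $1-O(n^{-8})$. If $W_{4n}\ge a$, Lemma~\ref{lem:tilt} gives $\|\htheta-\thetas\|\le K\tau$. Since $\|\nabla^2D(\thetas)\|\le2\mup$, inequality~\eqref{eq:bound} then places $\ttheta$ in $U(r)$. On that ball $\cL_1$ is convex, so $\cL_1(\ttheta)\ge\cL_1(\thetas)-R\tau$. As $\ttheta$ minimizes $\tcL$ and $\|\nabla D(\thetas)\|\le2\tau$, every $\theta\in\Theta$ satisfies
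\[
\cL_1(\theta)\ge\cL_1(\ttheta)+\langle\nabla D(\thetas),\theta-\ttheta\rangle\ge\cL_1(\thetas)-5R\tau .
\]
Thus $W_n\ge-a$. We have shown that $\Pp\{W_n<-a,\ W_{4n}\ge a\}=O(n^{-8})$.

\paragraph{Step 2: Negative margins are rare.}
For large $n$, observations $2n+1,\dots,4n$ have margin at least $3a$ with probability at least $1/2$, independently of $(W_n,W_{2n})$. When they do, $W_{2n}\ge-a$ implies $W_{4n}\ge a$. Step~1 therefore gives $\Pp\{W_n<-a,\ W_{2n}\ge-a\}=O(n^{-8})$, and so
\[
\eta_n(-a)\le\eta_{2n}(-a)+O(n^{-8}).
\]
Summing along $n,2n,4n,\dots$ and using $\eta_m(-a)\le\eta_m(3a)\to0$, we obtain $\eta_n(-a)=O(n^{-8})$.

\paragraph{Step 3: Passing to a positive margin.}
We amplify the probability by blocking, as in the median-of-means method \citep{NY83}. Let $t\ge a$, and split $m$ observations into $q$ blocks of size $b$ or $b+1$, where $b=\lfloor m/q\rfloor\ge3$. Suppose that no block has margin below $-a$, and that fewer than $q/4$ blocks have margin below $t$. The latter blocks contain at most a fraction $(b+1)/(4b)\le1/3$ of the data, so $W_m\ge2t/3-a/3\ge t/3$. By Step~2, independence, and a union bound over sets of blocks,
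\[
\eta_m(t/3)\le Cq\,b^{-8}+2^q\max\{\eta_b(t),\eta_{b+1}(t)\}^{q/4}
\]
for a constant $C$. First take $t=3a$ and $q=\lfloor\sqrt m\rfloor$. The last term is eventually at most $2^{-q}$, so $\eta_m(a)=O(m^{-7/2})$. Then take $t=a$ and $q=12$ to obtain $\eta_m(a/3)=O(m^{-8}+m^{-21/2})$. This is~\eqref{eq:rate}. \qed

\section{Proofs of the auxiliary results}
\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:regular}}

We use the moment count from Cantelli's proof of the strong law. Let $X_1,\dots,X_m$ be centered i.i.d.\ real variables with a finite sixteenth moment. In the expansion of $\Ee[(\sum_iX_i)^{16}]$, a term vanishes if some index occurs exactly once. The other terms involve at most eight distinct indices, so there are $O(m^8)$ of them, and each is at most $\Ee[X_1^{16}]$ by H\"older's inequality. Markov's inequality gives $\Pp\{|m^{-1}\sum_iX_i|>t\}=O(m^{-8})$ for each fixed $t>0$.

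By PD, the gradient and Hessian of the loss have integrable envelopes on $U(\rho)$, so we may differentiate under the expectation. Thus $\Ee[\nabla\cL(\thetas;Z)]=0$ and $\Ee[\nabla^2\cL(\thetas;Z)]=I(\thetas)$; also $\Ee[M(Z)]\le M$. Apply the scalar bound, after centering, to $M(Z)$ and to each entry of this gradient and Hessian. With probability $1-O(m^{-8})$,
\[
\|\nabla F_m(\thetas)\|\le\tau,\qquad
\frac1m\sum_{i=1}^mM(Z_i)\le2M,\qquad
\|\nabla^2F_m(\thetas)-I(\thetas)\|\le\mum/4 .
\]
Then $\nabla^2F_m$ is $2M$-Lipschitz on $U(\rho)$, and on $U(r)$ it is within $\mum/4+2Mr\le\mum/2$ of $I(\thetas)$. By PB, $F_m$ is $\tau$-regular. \qed

\subsection{Proof of Lemma~\ref{lem:tilt}}

Put $B(\theta)=F(\theta)-F(x)-\langle\nabla F(x),\theta-x\rangle$. For $\theta\in U(r)$, Taylor's theorem gives $B(\theta)\ge\frac14\mum\|\theta-x\|^2$; in particular $B(\thetas)\ge0$. For $\theta\in\Theta\setminus U(r)$,
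\[
B(\theta)\ge B(\theta)-B(\thetas)=F(\theta)-F(\thetas)-\langle\nabla F(x),\theta-\thetas\rangle\ge\frac{\epsilon}{2}\ge\frac{\epsilon}{8R^2}\,\|\theta-x\|^2 .
\]
Hence $\|\theta-x\|^2\le KB(\theta)$ on all of $\Theta$. The minimality of $y$ gives $F(y)-F(x)\le\langle v,y-x\rangle$, and therefore
\[
\|y-x\|^2\le KB(y)\le K\langle v-\nabla F(x),\,y-x\rangle\le K\,\|\nabla F(x)-v\|\,\|y-x\| .
\]
The claim follows. \qed

\end{document}
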